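# The strength of constrained group relaxations of random MIPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A group relaxation can be strengthened by using more rows, by constraining the basic variables, and by keeping the bounds on the nonbasic variables. We determine what each of these is worth for random 0-1 packing problems with uniform data, $n\to\infty$ variables and a fixed number $m$ of constraints, all binding. In the limit, the group relaxation of $k$ rows closes the fraction $\frac12(k/m)^2$ of the integrality gap. Adding its cuts to the LP closes $0.631\ldots(k/m)^2$, and keeping the nonbasic bounds closes $(k/m)^2$. None of these limits improves when all aggregations into $k$ rows are used together.

Restricting the basic variables to a fixed rational polyhedron that contains the unit cube and has a recession cone of codimension $q$ improves the group relaxation by a further fraction $(kq/m^2+o(1))\ln\ln n/\ln n$. In contrast, all monoidally lifted $S$-free cuts from the optimal tableau together close only $O(1/\ln n)$. Finally, for $k<m$, the smallest variable-branching tree with all $k$-row cuts has $n^{m-k+o(1)}$ leaves, whereas with group cuts from $k\le0.58m$ rows added at the root it has $n^{m+o(1)}$.

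## 1 Introduction

Gomory's group relaxation [15] retains the rows of an optimal simplex tableau and the integrality of the variables, but discards every inactive bound. Dey and Wolsey [10] embedded it in a family of relaxations in which one chooses the number of rows, a set $S$ for the basic variables, and the integrality conditions and bounds imposed on the nonbasic variables. The structure of the resulting cuts has been studied extensively [2, 4, 10].

Less is known about the bounds that these relaxations deliver. Fischetti and Monaci [12] and Louveaux et al. [19] measured them on benchmark instances. Basu et al. [3] compared families of two-row cuts on random data, and Bodur et al. [5] gave worst-case guarantees for aggregated rows. Here we determine the fraction of the integrality gap that the relaxations close in the standard model of random 0-1 programs. We first describe the model.

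**Definition 1.1 (Random Program)** *Fix $m\ge1$ and $u^*\in\mathbb R^m$ with positive entries. Put*
$$D=\{a\in[0,1]^m\mid u^{*T}a\le1\},\qquad \rho=2\,\mathrm{vol}(D),\qquad \beta=\int_Da\,(1-u^{*T}a)\,da .$$
*The random program is*
$$\max\{c^Tx\mid Ax+s=b,\ x\in\{0,1\}^n,\ s\in\mathbb R^m_+\},$$
*where $b=n\beta$ and the entries of $A$ and $c$ are independent and uniform on $[0,1]$. Its LP relaxation is denoted by $P$.*

This is the model of Dyer and Frieze [11] with all constraints binding. The vector $u^*$ is the limit of the dual solutions. Every $\beta=(\beta_0,\dots,\beta_0)$ with $0<\beta_0<1/2$ arises in this way. Limits are taken in probability as $n\to\infty$, and *whp* means with probability tending to 1.

Whp an optimal basis $B$ consists of $m$ of the $x$ variables (Section 2). Let $x^*$ and $u$ be its primal and dual solutions, and let $f=x_B^*$. For $j\notin B$, let $a_j$ be the $j$th column of $A$ and put
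$$(z_j,v_j)=\begin{cases}(x_j,\ a_j)&\text{if }x^*_j=0,\\(1-x_j,\ -a_j)&\text{if }x^*_j=1,\end{cases}\qquad d_j=n\,|c_j-u^Ta_j| .$$
Number the nonbasic variables so that $d_1\le d_2\le\cdots$, and let $V$ have columns $v_j$. The equations become
$$A_B(x_B-f)+Vz+s=0. \tag{1}$$
On their solutions, $c^Tx$ equals the LP value less the *loss* $d^Tz/n+u^Ts$. Let $\Gamma(X)$ be the infimum of the loss over a set $X$, and let $\Delta$ be the integrality gap. Then $X$ closes the fraction $\Gamma(X)/\Delta$ of the gap. Throughout, conv denotes the closed convex hull.

**Definition 1.2 (Relaxations)** *Let $1\le k\le m$ and $U\in\{1,2,\dots,\infty\}$. Consider points $(x_B,z,s)$ with $z$ integer, $0\le z_j\le U$ and $s\ge0$.*

1. *Fix a set $I$ of $k$ basic variables and let $W$ be the corresponding rows of $-A_B^{-1}$. For $\{0,1\}^k\subseteq S\subseteq\mathbb Z^k$, the set $R(S,U)$ consists of the points with*
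$$x_I=f_I+W(Vz+s),\qquad x_I\in S .$$
2. *For $M\in\mathbb R^{k\times m}$, the set $X(M,U)$ consists of the points with $x_B\in\{0,1\}^m$ that satisfy (1) multiplied by $M$. The $k$-row closure is $\mathcal C_{k,U}=\bigcap_M\mathrm{conv}\,X(M,U)$.*

Thus $R(\mathbb Z^k,\infty)$ is the group relaxation and $R(S,\infty)$ is the constrained group relaxation of [10]. We have $\mathcal C_{k,U}\subseteq\mathrm{conv}\,R(S,U)$. The closure $\mathcal C_{k,1}$ satisfies every cut that can be derived from $k$ rows of any tableau, or from any $k$ aggregated constraints, using all bounds and all integrality conditions.

We address four questions.

1. *What are the rows and the nonbasic bounds worth?* In Section 4 we show that $R(S,\infty)$, $P\cap\mathrm{conv}\,R(S,\infty)$ and $R(S,1)$ close the fractions
$$\frac12\Big(\frac km\Big)^2,\qquad \frac{\pi^2}{\pi^2+12\ln^22}\Big(\frac km\Big)^2,\qquad \Big(\frac km\Big)^2 .$$
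The limits are the same for the corresponding closures. To first order, therefore, any $k$ rows of the optimal tableau are as good as all $k$-row aggregations together.

2. *What is gained by constraining the basic variables?* The limits above do not depend on $S$. In Section 5 we find the gain over the group relaxation at the next order. When $S$ is the set of integer points of a rational polyhedron, it depends only on the dimension of the recession cone.

3. *How strong are lifted $S$-free cuts?* Dey and Wolsey lift integer variables by the monoidal method of Balas and Jeroslow [1], and ask when this gives the strongest coefficients. In Section 6 we show that all their cuts from the optimal tableau together close only $O(1/\ln n)$ of the gap. The group relaxation of a single row closes a constant fraction.

4. *Do the cuts shorten the enumeration?* In Section 7 we show that, for $k<m$, the smallest variable-branching tree that uses $\mathcal C_{k,1}$ has $n^{m-k+o(1)}$ leaves. Group cuts from $k\le0.58m$ rows, added at the root, leave the exponent at $m$, although they close a constant fraction of the gap.

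**Example 1.1** *Let $m=2$. The limiting fractions of the gap are as follows.*

| | *group relaxation* | *its cuts added to the LP* | *nonbasic bounds kept* |
|---|---|---|---|
| $k=1$ | 12.5% | 15.8% | 25% |
| $k=2$ | 50% | 63.1% | 100% |

- *Let $k=2$. Replacing $\mathbb Z^2$ by $S$ in the group relaxation closes a further $(q/2+o(1))\ln\ln n/\ln n$. Here $q=0$ for $S=\mathbb Z^2_+$, $q=1$ for $S=\{0,1\}\times\mathbb Z_+$, and $q=2$ for $S=\{0,1\}^2$.*
- *Let $k=1$. The smallest tree has $n^{2+o(1)}$ leaves with all group cuts added at the root, and $n^{1+o(1)}$ leaves with all cuts that also use the nonbasic bounds.*

Earlier work on this model concerns the LP relaxation. The bound $\Delta=O(\ln^2n/n)$ is due to Lueker [20] for $m=1$ and to Dyer and Frieze [11] for fixed $m$. See also [14], and [6, 7] for other distributions. Dey, Dubey and Molinaro [9] deduced that branch-and-bound trees have polynomial size. We need the asymptotic value of $\Delta$ as a normalization, and obtain it as the case $k=m$ of Theorem 4.1.

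Rounding with columns of small reduced cost goes back to [11, 20]. Our counting bound refines the exponential moment argument of [6], and Section 5 uses the conditioning device of Fristedt [13]. Exponentially accurate rounding with random columns appears in [7, 18], and Fourier methods for it in [7, 16]. To bound a closure we need more than one good rounding: a single fractional point must lie in all the convex hulls simultaneously. Theorem 3.1 shows that its entropy suffices to guarantee this.

We write $\ell=\ln n$, $|\cdot|$ for the Euclidean norm, $\mathbb B_r$ for the ball of radius $r$ about 0, and $[K]=\{1,\dots,K\}$. The letter $C$ denotes constants that may change from line to line, and $O_P(1)$ means bounded in probability.

## 2 The Tableau of a Random Program

**Proposition 2.1 (Dual Solution)** $\sqrt n\,|u-u^*|=O_P(1)$. *In particular, whp $u>0$ and no slack variable is basic.*

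**Proof:** The vector $u$ minimizes the convex function $F(y)=b^Ty+\sum_j(c_j-y^Ta_j)^+$ over $y\ge0$. For fixed $w$,
$$F(u^*+w/\sqrt n)-F(u^*)=w^T\xi_n+\tfrac12\int_D(w^Ta)^2\,da+o(1),$$
where $\xi_n=n^{-1/2}\big(b-\sum_ja_j1[c_j>u^{*T}a_j]\big)$. Indeed, the mean of the terms other than $w^T\xi_n$ tends to the quadratic form, and their variance is $O(n^{-1/2})$. By the choice of $\beta$, $\xi_n=O_P(1)$.

Pointwise convergence in probability of convex functions is uniform on compact sets [21]. As the quadratic form is positive definite, every minimizer of $F$ is within $O_P(1)/\sqrt n$ of $u^*>0$. □

**Definition 2.1 (Core and Limit Model)** *The core of a tableau is the set of pairs $(d_j,v_j)$ with $d_j\le\ell^3$. In the limit model the following objects are independent:*

- *$A_B$ and $f$, whose entries are independent and uniform on $[0,1]$;*
- *$d_1<d_2<\cdots$, a Poisson process of rate $\rho$ on $(0,\infty)$;*
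- *$v_1,v_2,\dots$, each uniform on $D\cup(-D)$.*

*In this model the vectors $z$ have finite support.*

**Proposition 2.2 (Transfer)** *Let $E_n$ be an event determined by $A_B$, $f$ and the core. If its probability tends to 0 in the limit model, then it does so for the random program.*

**Proof:** By Proposition 2.1 we may intersect $E_n$ with the event $|u-u^*|\le L/\sqrt n$, for a fixed $L$. Fix any set $B$ of $m$ columns. Define $u=A_B^{-T}c_B$, $x^*_j=1[c_j>u^Ta_j]$ and $f=A_B^{-1}(b-\sum_{j\notin B}a_jx_j^*)$. If $B$ is optimal, then $f\in[0,1]^m$.

Claim 1: Given $A_B$, the event $|u-u^*|\le L/\sqrt n$ has probability $O(n^{-m/2})$. This holds because $u$ has density at most $|\det A_B|\le m!$.

Claim 2: Given $A_B$ and such a $u$, the core is within total variation distance $o(1)$ of the limit core, uniformly. Put $\delta=\ell^3/n$. For each other column, the pair $(\bar c,a)=(c_j-u^Ta_j,a_j)$ has density $1[0\le u^Ta+\bar c\le1]$ on $\mathbb R\times[0,1]^m$. In the region $|\bar c|\le\delta$ this differs from $1[a\in D]$ on a set of volume $O(\delta(\delta+n^{-1/2}))=o(1/n)$. Replacing the binomial process by a Poisson process costs $O(n\delta^2)=o(1)$.

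Claim 3: Given also the core, $f$ has density $O(n^{-m/2})$, outside an event of probability $e^{-\Omega(n)}$. For a small fixed $\epsilon$, a column with $(a_j,c_j)\in[0,\epsilon]^m\times[\frac12,1]$ has $x_j^*=1$ and is not in the core. With probability $1-e^{-\Omega(n)}$ there are $\Omega(n)$ such columns. Condition on their indices and on all other columns. The $m$ coordinates of their sum are then independent, and each has density $O(n^{-1/2})$.

By the three claims, the probability that $|u-u^*|\le L/\sqrt n$, $f\in[0,1]^m$ and $E_n$ all hold is $o(n^{-m})$. Now sum over the $\binom nm$ choices of $B$. □

From now on we argue in the limit model. We condition on $A_B$, so constants may depend on it, and all estimates are uniform in $u^*/2\le u\le2u^*$. Each proof either exhibits points supported on the core, or counts integer vectors $z$ of cost $O(\ell^2)$, which can only use the core. Proposition 2.2 therefore carries the conclusions over to the random program.

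We use two standard facts. Almost surely $d_j/j\to1/\rho$. Also, by Campbell's formulas, $\sum_jg(\theta d_j)$ has mean $(\rho/\theta)\int_0^\infty g$ and variance $(\rho/\theta)\int_0^\infty g^2$.

## 3 Entropy and Convex Hulls

In this section $V$ is restricted to its first $K$ columns. Lemma 3.1 and Theorem 3.1 use only that these are independent with a common bounded density on $[-1,1]^m$.

**Lemma 3.1** *For $0<\xi<1$ and $C_1\ge1$ there is an $\epsilon_0>0$ such that, for large $K$, the following hold with probability at least $1-e^{-C_1K}$.*

1. *If $\xi\le|y|\le e^{C_1K}$, then fewer than $\xi K/2$ of the numbers $y^Tv_j$ are within $\epsilon_0$ of an integer.*
2. *If $J\subseteq[K]$ and $|J|\ge\xi K$, then $V_J$ has a linear right inverse $V_J^+$ with $\|V_J^+y\|_\infty\le|y|/(\epsilon_0K)$ for all $y$.*

**Proof:** Fix $y$ and integrate first over the coordinate $i$ with $|y_i|$ largest. This shows that $y^Tv_j$ is within $2\epsilon_0$ of an integer with probability at most $C\epsilon_0$. So this happens for $\xi K/2$ indices with probability at most $2^K(C\epsilon_0)^{\xi K/2}$. An $(\epsilon_0/\sqrt m)$-net of the admissible $y$ has at most $(Ce^{C_1K}/\epsilon_0)^m$ points, which gives (1.) for small $\epsilon_0$.

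Taking $|y|=1$ shows that the eigenvalues of $V_JV_J^T$ are at least $\epsilon_0^2\xi K/2$. After decreasing $\epsilon_0$, (2.) holds with $V_J^+=V_J^T(V_JV_J^T)^{-1}$. □

**Definition 3.1 (Entropy)** *Let $h_U(p)$ be the largest entropy of a distribution on the integers in $[0,U]$ with mean $p$. For a vector $p$, let $H_U(p)=\sum_jh_U(p_j)$.*

The functions $h_U$ are continuous and concave. The function $h_1$ is the binary entropy, and $h_\infty(p)=(1+p)\ln(1+p)-p\ln p$. Truncating the geometric distribution shows that $h_U\uparrow h_\infty$ pointwise.

The next result is proven in Appendix 1.

**Theorem 3.1 (Rounding)** *Fix $1\le k\le m$, $U<\infty$, $\gamma>0$ and $C_1>0$. For large $K$ and any $0<\tau\le1$, the following holds with probability at least $1-e^{-C_1K}$. For every $p\in[\gamma,U-\gamma]^K$ with $H_U(p)\ge k\ln(1/\tau)+\gamma K$, and every $M\in\mathbb R^{k\times m}$ with orthonormal rows,*
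$$p\in\mathrm{conv}\{z\in\{0,\dots,U\}^K\mid\ |MV(z-p)|\le\tau\}.$$

Put $\bar b=A_Bf-\mathbf 1/n$. If $Vp=\bar b$, then $(x_B,z,s)=(0,p,\mathbf 1/n)$ satisfies (1). We call it *the point of $p$*. Its loss is $(d^Tp+O(1))/n$.

**Corollary 3.1 (Entropy ⇒ Membership)** *Fix $U<\infty$ and $\gamma>0$, and let $K=\Theta(\ell)$. Whp the following holds for every $p\in(\{0,U\}\cup[\gamma,U-\gamma])^K$. If $Vp=\bar b$ and $H_U(p)\ge(k+\gamma)\ell$, then the point of $p$ belongs to $\mathcal C_{k,U}$.*

**Proof:** The set $J=\{j\mid 0<p_j<U\}$ has at least $\ell/\ln(U+1)$ elements. By a union bound, Theorem 3.1 holds whp for all such submatrices $V_J$, with $\tau=1/n$ and a smaller $\gamma$.

It suffices to consider $M$ with orthonormal rows. Write $p$ as a convex combination of integer vectors $z$ with $|MV(z-p)|\le1/n$. Put $s(z)=\mathbf 1/n-M^TMV(z-p)\ge0$. Then $(0,z,s(z))\in X(M,U)$, and the same convex combination of these points is the point of $p$. □

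## 4 The Gap Closed by $k$ Rows

We treat three cases together.

| Case | $X^{\rm weak}$ | $X^{\rm strong}$ | $g(x)$ | $\kappa=\int_0^\infty g$ |
|---|---|---|---|---|
| 1 | $\mathrm{conv}\,R(\mathbb Z^k,\infty)$ | $\mathcal C_{k,\infty}$ | $-\ln(1-e^{-x})$ | $\pi^2/6$ |
| 2 | $P\cap\mathrm{conv}\,R(\mathbb Z^k,\infty)$ | $P\cap\mathcal C_{k,\infty}$ | $2\ln2-x$ for $x\le\ln2$, and $-\ln(1-e^{-x})$ otherwise | $\pi^2/12+\ln^22$ |
| 3 | $\mathrm{conv}\,R(\mathbb Z^k,1)$ | $\mathcal C_{k,1}$ | $\ln(1+e^{-x})$ | $\pi^2/12$ |

The value of $\kappa$ in Case 2 follows from $\sum_{i\ge1}2^{-i}/i^2=\pi^2/12-\frac12\ln^22$.

**Theorem 4.1 (Gap Closed)** *Consider the random program of Definition 1.1. In each case, if $X^{\rm strong}\subseteq X\subseteq X^{\rm weak}$, then*
$$\Gamma(X)=(1+o(1))\,\frac{k^2\ln^2n}{4\rho\kappa\,n}\qquad\text{and}\qquad\frac{\Gamma(X)}{\Delta}\to\frac{\pi^2}{12\kappa}\Big(\frac km\Big)^2 .$$

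The second statement follows from the first, because $\Delta=\Gamma(\mathcal C_{m,1})$. For $\sigma>0$ put
$$t(\sigma)=\frac{\sigma^2\ell^2}{4\rho\kappa},\qquad\theta=\theta(\sigma)=\frac{2\rho\kappa}{\sigma\ell},\qquad\text{so that}\qquad\theta\,t(\sigma)=\frac{\rho\kappa}\theta=\frac{\sigma\ell}2 .$$

**Proposition 4.1 (Counting)** *Fix $\sigma>0$.*

1. *In Case 3, whp at most $n^{\sigma-k+o(1)}$ vectors $z$ extend to a point of $R(\mathbb Z^k,1)$ with loss at most $t(\sigma)/n$. This also holds for $k=0$, when no row is imposed.*
2. *In every case, if $\sigma<k$, then whp $\Gamma(X^{\rm weak})\ge t(\sigma)/n$.*

**Proof:** Let $U=1$ in Case 3 and $U=\infty$ otherwise. Put $d'_j=\max\{d_j,(\ln2)/\theta\}$ in Case 2, and $d'=d$ otherwise. Let $t'=t(\sigma)+\sum_j(d'_j-d_j)$, which is $O(\ell^2)$ whp. The number of integer vectors $0\le z\le U$ with $d'^Tz\le t'$ is at most
$$e^{\theta t'}\prod_j\sum_{i=0}^Ue^{-i\theta d'_j}=\exp\Big(\theta\,t(\sigma)+\sum_jg(\theta d_j)\Big)=n^{\sigma+o(1)},$$
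by Campbell's formulas.

Suppose such a $z$ extends to a point of $R(\mathbb Z^k,U)$ with $d'^Tz+nu^Ts\le t'$. Then $f_I+WVz$ is within $O(\ell^2/n)$ of $\mathbb Z^k$. Since $f$ is uniform and independent of $d$ and $V$, this has probability $n^{-k+o(1)}$ at most. Markov's inequality gives (1.).

If $\sigma<k$, it also shows that whp $d'^Tz+nu^Ts\ge t'$ is valid for $R(\mathbb Z^k,U)$. This is (2.) in Cases 1 and 3. In Case 2, subtract the inequality $(d'-d)^Tz\le\sum_j(d'_j-d_j)$, which is valid for $P$. □

**Proposition 4.2 (A Cheap Vector of High Entropy)** *Let $0<\sigma'<\sigma$. There are constants $\gamma>0$ and $U<\infty$, a number $K=\Theta(\ell)$ and a nonrandom $p\in[\gamma,U-\gamma]^K$ such that whp*
$$H_U(p)\ge\sigma'\ell,\qquad d^Tp\le t(\sigma),\qquad|Vp|\le K^{2/3}.$$
*In Cases 2 and 3, $p_j\le1-\gamma$ for all $j$. In Case 3, $U=1$ and $\mathbf 1^Tp\ge(6\ln2/\pi^2)\,\sigma'\ell$.*

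**Proof:** Let $\chi=-g'$. In the three cases, $\chi(x)$ equals
$$\frac1{e^x-1},\qquad\min\Big\{1,\frac1{e^x-1}\Big\},\qquad\frac1{e^x+1}.$$
Let $h=h_\infty$ in Cases 1 and 2, and $h=h_1$ in Case 3. Substitution gives $h(\chi(x))=g(x)+x\chi(x)$. Integration by parts gives $\int x\chi=\kappa$, and so $\int h(\chi)=2\kappa$.

Put $\tilde\chi(x)=(1-\delta)\chi(x+\delta)$ on $[0,1/\delta]$. By Fatou's lemma and monotone convergence, we can choose $\delta$ small, and then $U>\chi(\delta)$ large (with $U=1$ in Case 3), so that $\int h_U(\tilde\chi)>2\kappa\sigma'/\sigma$. In Case 3 we also require $\int\tilde\chi>(\sigma'/\sigma)\ln2$, which is possible as $\int\chi=\ln2$.

Let $K=\lfloor\rho/(\delta\theta)\rfloor$ and $p_j=\tilde\chi(j\theta/\rho)$. Since $\rho/\theta=\sigma\ell/(2\kappa)$, Riemann sums give the bounds on $H_U(p)$ and $\mathbf 1^Tp$. Since $d_j/j\to1/\rho$,
$$d^Tp=(1+o(1))\frac\rho{\theta^2}\int x\tilde\chi\le(1-\delta+o(1))\,t(\sigma).$$
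Finally, the $v_j$ are independent with mean zero, so $\mathbb E|Vp|^2=O(K)$. □

**Proof of Theorem 4.1:** The lower bound is Proposition 4.1. For the upper bound, take $k<\sigma'<\sigma$ and $p$ from Proposition 4.2. Put $p'=p+V^+(\bar b-Vp)$. Then $Vp'=\bar b$, and $\|p'-p\|_\infty=O(K^{-1/3})$ by Lemma 3.1.

By Corollary 3.1, the point of $p'$ lies in $\mathcal C_{k,U}$. In Cases 2 and 3 it also lies in $P$. So it lies in $X^{\rm strong}$, and its loss is at most $(1+o(1))t(\sigma)/n$. Let $\sigma\downarrow k$. □

## 5 Constraints on the Basic Variables

We now compare the constrained group relaxation with the group relaxation of the same rows.

**Theorem 5.1 (Gain from $S$)** *Let $Q\supseteq[0,1]^k$ be a fixed rational polyhedron, $S=Q\cap\mathbb Z^k$ and $q=k-\dim\mathrm{rec.cone}(Q)$. For the random program,*
$$\Gamma(R(S,\infty))-\Gamma(R(\mathbb Z^k,\infty))=\frac{3k\ln n}{\pi^2\rho\,n}\big(q\ln\ln n+O_P(1)\big).$$
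*As a fraction of $\Delta$, this is $(kq/m^2+o(1))\ln\ln n/\ln n$.*

Informally, a near-optimal solution of the group relaxation moves the basic variables a distance of order $\ell$. Each bounded direction of $Q$ therefore divides the number of solutions by about $\ell$.

We use Case 1 with $\theta=\theta(k)$, so that $1/\theta=3k\ell/(\pi^2\rho)$. Let $\nu(z)=e^{-\theta d^Tz}/\mathcal Z$ be the probability distribution under which the $z_j$ are independent and geometric. Put $\tau=1/(n\theta)$ and
$$t^*=\theta^{-1}\big[k\ell-\ln\mathcal Z+(\tfrac12-k+q)\ln(1/\theta)\big].$$
Then
$$\nu(z)=\tau^k\,\theta^{q+1/2}\,e^{\theta(t^*-d^Tz)}. \tag{2}$$
It suffices to prove that $n\Gamma(R(S,\infty))=t^*+O_P(1)/\theta$, since $\mathbb Z^k$ is the case $Q=\mathbb R^k$.

The entropy of $\nu$ is $\ln\mathcal Z+\theta\,\mathbb E_\nu d^Tz=\sum_jh_\infty(\chi(\theta d_j))$. By Campbell's formulas it has mean $k\ell$ and variance $O(1/\theta)$. So, for any $\epsilon>0$, there is a $C$ such that with probability at least $1-\epsilon$,
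$$j/C\le d_j\le Cj\ \ \forall j,\qquad|t^*-\mathbb E_\nu d^Tz|\le C\theta^{-3/2}. \tag{3}$$
We condition on costs that satisfy (3), and let constants depend on $\epsilon$. Let $\omega\to\infty$ arbitrarily slowly, with $\omega\le\frac12\ln\ell$. Define
$$\Psi(z)=\prod_{j=1}^{2q}(1+|z_j|)^{-1/2}\ \ge\ (1+\|z\|_\infty)^{-q}.$$

**Lemma 5.1**

1. *Given any set of at most $2k$ coordinates of $z$, the cost $d^Tz$ lies in a given interval of length $1/\theta$ with $\nu$-probability $O(\theta^{1/2})$.*
2. *For a large constant $C_1$, the set $\mathcal W=\{z\mid t^*-C_1/\theta\le d^Tz\le t^*\}$ has $\Theta(\tau^{-k}\theta^{-q})$ elements. The law of any $2k$ coordinates of a uniform element of $\mathcal W$ is at most $C$ times their law under $\nu$.*
3. *$\mathbb E_\nu\Psi(z-z')=O(\theta^q)$, uniformly in the integer vector $z'$.*

**Proof:** Under $\nu$ we have $z_j=\lfloor E_j/(\theta d_j)\rfloor$, where the $E_j$ are independent standard exponentials. The variance of $d_jz_j$ is $\theta^{-2}(x/(2\sinh(x/2)))^2$ with $x=\theta d_j$. Its third moment is $O(\theta^{-3}e^{-x/2})$. By (3), the variances sum to $\Theta(\theta^{-3})$ and the third moments to $O(\theta^{-4})$. This remains true if $2k$ terms are omitted.

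The Berry–Esseen theorem therefore approximates the distribution function of the sum by a normal one, of standard deviation $\Theta(\theta^{-3/2})$, with error $O(\theta^{1/2})$. This gives (1.). Together with (3), it gives $\nu(\mathcal W)=\Theta(\theta^{1/2})$ for large $C_1$. By (2), $\nu(z)=\Theta(\tau^k\theta^{q+1/2})$ on $\mathcal W$, and (2.) follows.

For $j\le2q$ every value of $z_j$ has probability $O(\theta)$. Hence $\mathbb E_\nu(1+|z_j-z'_j|)^{-1/2}=O(\theta^{1/2})$, which gives (3.). □

Write $r_j=Wv_j$ and $r(z)=\sum_jr_jz_j$. The $r_j$ have a symmetric bounded density with bounded support. Let $L$ be the linear span of $\mathrm{rec.cone}(Q)$, and let $\Lambda=L\cap\mathbb Z^k$, a lattice of rank $k-q$.

**Proposition 5.1 (Lower Bound of Theorem 5.1)** *Whp $n\Gamma(R(S,\infty))\ge t^*-\omega/\theta$.*

**Proof:** Put $Y=t^*-\omega/\theta-d^Tz$. If $z$ extends to a point of smaller loss, then $Y\ge0$ and $f_I+r(z)$ is within $CY/n$ of $S$.

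The set $S$ lies within a bounded distance of $L$, so $r(z)$ must lie within a constant distance of $L$. Conditioning on all columns except one with $z_j$ largest shows that this has probability $O(\Psi(z))$. Given $r(z)$, the probability over $f$ is $O((Y/n)^k)$. By (2), the expected number of such $z$ is at most
$$C\sum_{z:\,Y\ge0}(Y/n)^k\Psi(z)=Ce^{-\omega}\theta^{-q-1/2}\ \mathbb E_\nu\big[1[Y\ge0]\,(\theta Y)^ke^{-\theta Y}\Psi(z)\big].$$
Condition on $z_1,\dots,z_{2q}$ and apply (1.) and (3.) of Lemma 5.1. The expectation is $O(\theta^{q+1/2})$, so the bound is $O(e^{-\omega})$. □

**Proposition 5.2 (Upper Bound of Theorem 5.1)** *With probability at least $1-\epsilon-o(1)$, $n\Gamma(R(S,\infty))\le t^*+C\omega/\theta$.*

**Proof:** Choose $y_0$ and $\delta>0$ such that the density of $r_j$ is bounded below on $y_0+\mathbb B_{(k+1)\delta}$. By (3), we can reserve a set $G$ of $\lceil e^\omega\rceil$ indices with $2\omega\le\theta d_j\le C\omega$. Let
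$$\mathcal Y=\{z\in\mathcal W\mid z_G=0,\ |r(z)|\le\omega/\theta\}.$$
This set does not depend on the columns in $G$.

Claim 1: Whp $|\mathcal Y|\ge|\mathcal W|/2$. By Lemma 5.1, a uniform element of $\mathcal W$ has $z_G\neq0$ with probability $O(|G|e^{-2\omega})=o(1)$. Also $\mathbb E|r(z)|^2\le C\sum_j(\theta d_j)^{-2}=O(\theta^{-2})$. Now apply Markov's inequality.

Claim 2: Whp there is a $w$ with $|w|=O(\omega/\theta)$ such that
$$T=\{y\in\mathbb B_\delta\mid w+y\in r(\mathcal Y)+\mathbb B_\tau+\Lambda\}$$
has volume $\Omega(\omega^{-q-1})$.

For $z\ne z'$, condition on all columns except one with $N=|z_j-z'_j|$ largest. Then $r(z-z')$ has density $O(N^{-k})$ on a ball of radius $O(N)$, which meets $O(N^{k-q})$ of the balls making up $\Lambda+\mathbb B_{2\tau}$. So $r(z-z')\in\Lambda+\mathbb B_{2\tau}$ with probability $O(\tau^k\Psi(z-z'))$.

By Lemma 5.1, the expected number of pairs in $\mathcal W^2$ with this property, equal pairs included, is $O(|\mathcal W|+\tau^k\theta^q|\mathcal W|^2)=O(|\mathcal W|)$. Whp there are at most $\omega|\mathcal W|$ of them. By the Cauchy–Schwarz inequality, the image of $r(\mathcal Y)+\mathbb B_\tau$ in $\mathbb R^k/\Lambda$ then has volume
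$$\Omega(\tau^k|\mathcal W|/\omega)=\Omega(\theta^{-q}/\omega).$$
This image is covered by the images of $O((\omega/\theta)^q)$ balls of radius $\delta$, with centres of norm $O(\omega/\theta)$. One of the centres is the required $w$.

Claim 3: With probability at least $1-\epsilon$, every $y\in\mathbb R^k$ is within $k\delta$ of some $r(z^0)$, where $z^0\ge0$ is integer, $z^0_G=0$ and $d^Tz^0\le C|y|$.

The distribution of $r_j$ is symmetric, and its support contains open sets arbitrarily close to 0. So for large $C$, with probability $1-\epsilon$, those of the first $C$ columns that have norm at most $\delta$ contain $\mathbb B_{1/C}$ in their convex hull. Then $y$ is a nonnegative combination of at most $k$ of them, with coefficient sum at most $C|y|$. Round the coefficients down.

We now construct a solution. Let $\bar s=C\tau\mathbf 1$, with $C$ so large that every point of $W\bar s+\mathbb B_\tau$ equals $Ws$ for some $s\ge0$ of norm $O(\tau)$. Take a multiple $\lambda^0$ of a fixed integer vector in the relative interior of $\mathrm{rec.cone}(Q)$. We can choose it of norm $O(\omega/\theta)$ so that $\lambda^0+\lambda\in\mathrm{rec.cone}(Q)\cap\mathbb Z^k\subseteq S$ for all $\lambda\in\Lambda$ with $|\lambda|\le C\omega/\theta$. By Claim 3, choose $z^0$ of cost $O(\omega/\theta)$ such that
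$$y_1:=\lambda^0-f_I-W\bar s-w-r(z^0)\in y_0+\mathbb B_{k\delta}.$$

All these choices can be made without looking at the columns in $G$. Each $r_j$ with $j\in G$ falls in $y_1-T$ independently, with probability $\Omega(\omega^{-q-1})$. As $|G|\ge e^\omega$, whp one of them does.

For this $j$ we have $r_j=y_1-y$ and $w+y+\lambda=r(z)+\zeta$, for some $z\in\mathcal Y$, $\zeta\in\mathbb B_\tau$ and $\lambda\in\Lambda$. Here $|\lambda|=O(\omega/\theta)$. Hence
$$f_I+r(z)+r(z^0)+r_j+(W\bar s+\zeta)=\lambda^0+\lambda\in S .$$
This is a point of $R(S,\infty)$ whose loss is at most $(t^*+O(\omega/\theta))/n$. □

Since $\epsilon$ and $\omega$ are arbitrary and $\ln(1/\theta)=\ln\ell+O(1)$, Theorem 5.1 follows.

## 6 Lifted $S$-free Cuts

Let $Q\supseteq[0,1]^k$ be any rational polyhedron. Let $\psi$ be a valid function for the continuous relaxation in which $x_I\in Q\cap\mathbb Z^k$, such as the function of a maximal $S$-free convex set. The lifting in [10, Section 6] gives $z_j$ the coefficient
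$$\phi(r_j)=\inf\{\psi(r_j+t)\mid t\in\mathbb Z^k\cap\mathrm{rec.cone}(Q)\}. \tag{4}$$
As $Q$ is arbitrary, this includes the choice of a critical subset of constraints made there.

For any admissible vectors $t_j$, the point $x_I+\sum_jt_jz_j$ lies in $Q$ throughout $P$. So the cut with coefficients $\psi(r_j+t_j)$ holds at every point of $P$ at which this vector is integral. Taking infima, all cuts (4) are valid for the *lattice closure* [8]
$$\mathcal L_k=\bigcap_{T\in\mathbb Z^{k\times n}}\mathrm{conv}\{(x,s)\in P\mid Tx\in\mathbb Z^k\}.$$
So are all split cuts, and all cuts that treat every nonbasic variable as continuous.

**Theorem 6.1 (Lifted Cuts)** *For the random program and any fixed $k$, whp $\Gamma(\mathcal L_k)=O(\ln n/n)$. Thus $\mathcal L_k$ closes only $O(1/\ln n)$ of the gap.*

We use the flatness theorem [17]: there is a constant $\mathrm{Flt}(k)$ such that a convex body in dimension at most $k$ contains an integer point whenever its width along every nonzero integer vector exceeds $\mathrm{Flt}(k)$.

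**Proof:** Let $K=\lceil\ell\rceil$, and take $\epsilon_0<1$ from Lemma 3.1 with parameters $1/(2\sqrt m)$ and 2. Put $\xi=\epsilon_0/(20k\sqrt m)$ and let $C_0$ be a large constant. Whp $|V\mathbf 1|\le K^{2/3}$, so
$$p=\frac{4C_0}K\mathbf 1+V^+\Big(\bar b-\frac{4C_0}KV\mathbf 1\Big)$$
lies in $[3C_0/K,5C_0/K]^K$ and satisfies $Vp=\bar b$. The point of $p$ has loss $O(\ell/n)$. We show that it lies in $\mathcal L_k$.

Fix $T$. When $x_B=0$ and $z$ is supported on $[K]$, the condition $Tx\in\mathbb Z^k$ says that $w^Tz\in\mathbb Z$ for all $w$ in a lattice $\Lambda\subseteq\mathbb Z^K$ of rank at most $k$.

Start with $F=\emptyset$ and $J=[K]$. While the restriction $\Lambda|_J$ contains a nonzero vector with fewer than $\xi K$ nonzero entries, move its support from $J$ to $F$. Each step lowers the rank of $\Lambda|_J$. So at the end $|F|\le k\xi K$ and $|J|\ge K/2$.

Claim 1: $p$ is a convex combination of vectors $p'$ with $p'_F$ binary, $p'_J\in[2C_0/K,6C_0/K]^J$ and $Vp'=\bar b$. Write $p_F$ as a convex combination of binary vectors $\zeta$ with at most $\lceil\mathbf 1^Tp_F\rceil$ ones. Then $\|p_F-\zeta\|_1\le10C_0k\xi+1$. Put $p'=(\zeta,\ p_J+V_J^+V_F(p_F-\zeta))$. The correction is linear in $p_F-\zeta$, and its entries are at most $(C_0/2+\sqrt m/\epsilon_0)/K\le C_0/K$ in absolute value.

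Claim 2: Let $E=\{y\in\mathbb R^J\mid\|y\|_\infty\le C_0/K,\ |V_Jy|\le1/n\}$. Then $\max_{y\in E}w^Ty>\mathrm{Flt}(k)$ for every nonzero $w\in\Lambda|_J$. By duality the maximum equals
$$\min_\lambda\Big\{\frac{C_0}K\|w-V_J^T\lambda\|_1+\frac{|\lambda|}n\Big\}.$$
If $|\lambda|\le1/(2\sqrt m)$, then each nonzero entry of $w$ contributes at least $1/2$ to the norm, giving at least $C_0\xi/2$. If $1/(2\sqrt m)\le|\lambda|\le n^2$, then Lemma 3.1 gives at least $C_0\epsilon_0/4$. Otherwise the second term exceeds $n$. The claim follows for large $C_0$.

Every $z\in p'+E$, with $x_B=0$ and $s=A_Bf-Vz$, gives a point of $P$. For any $\alpha$, the body $E\cap\{y\mid\alpha^Ty\le0\}$ contains 0 and one of $\pm y$ for each $y\in E$. So its width along every nonzero $w\in\Lambda|_J$ exceeds $\mathrm{Flt}(k)$.

Apply the flatness theorem to the image of its translate by $p'_J$ under a basis of $\Lambda|_J$. We obtain $z\in p'+E$ with $\alpha^T(z-p')_J\le0$ and $w^Tz\in\mathbb Z$ for all $w\in\Lambda$. As $\alpha$ is arbitrary, $p'$ lies in the convex hull of the vectors $z\in p'+E$ that satisfy the integrality condition. Claim 1 completes the proof. □

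## 7 Branch-and-Cut Trees

Let $X\subseteq P$ be a relaxation. Consider binary trees in which each branching fixes a variable $x_j$ to 0 or 1. A node is *pruned* if no point of $X$ that satisfies its fixings has loss less than $\Delta$. Let $\mathcal T(X)$ be the smallest number of leaves of a tree in which every leaf is pruned.

For $X=\mathcal C_{k,1}$ nothing is gained by generating new $k$-row cuts at the nodes, because the fixings define a face of each $\mathrm{conv}\,X(M,1)$. For $X=P\cap\mathcal C_{k,\infty}$ the cuts are those of the root.

**Theorem 7.1 (Tree Size)** *For the random program the following hold.*

1. *If $1\le k<m$, then $\mathcal T(\mathcal C_{k,1})=n^{m-k+o(1)}$.*
2. *If $1\le k<\lambda_0m$, where $\lambda_0=12\ln^22/\pi^2=0.584\ldots$, then $\mathcal T(P\cap\mathcal C_{k,\infty})=n^{m+o(1)}$.*

**Proof:** Put $k'=k$ in (1.) and $k'=0$ in (2.). We use the function $t(\cdot)$ of Case 3, so that $n\Delta=(1+o(1))t(m)$.

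*Upper bound.* Let $\sigma>m$. First branch successively on every $z_j$ with $d_j>t(\sigma)$. Each child with $z_j=1$ is pruned, so this creates at most $n$ leaves. There remain $O(\ell^2)$ variables, on which we branch in any order until all leaves are pruned.

Every unpruned node is consistent with one of the vectors $z$ counted in Proposition 4.1(1.) for $k'$ rows. In (1.) this holds because the node defines a face of $\mathrm{conv}\,X(W,1)$. In (2.) it follows by rounding $z$ down. Each $z$ is consistent with at most $2^m$ nodes of a given depth. So the tree has at most $n+n^{\sigma-k'+o(1)}$ leaves. Let $\sigma\downarrow m$.

*Lower bound.* Fix $\epsilon>0$ and $\sigma'<\sigma<m$, with $\sigma'$ close to $m$. Take $p$ from Case 3 of Proposition 4.2. Let $\mathcal Y$ be the set of $z\in\{0,1\}^K$ with
$$d^Tz\le t(\sigma)+K^{5/3},\qquad|Vz|\le2K^{2/3},\qquad\mathbf 1^Tz\ge\mathbf 1^Tp-K^{2/3}.$$
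By Chebyshev's inequality, a vector of independent bits with mean $p$ lies in $\mathcal Y$ whp. Also, whp its own probability is at most $e^{-H_1(p)+o(K)}$. Hence $|\mathcal Y|\ge n^{\sigma'-o(1)}$.

Extend each $z\in\mathcal Y$ by zeros, with $x_B=0$. It then belongs to exactly one leaf. It suffices to show that a node containing at least $n^{k'+\epsilon}$ of these points is not pruned.

Let $\bar p$ be the average of the points in such a node. By subadditivity of entropy, $H_1(\bar p)\ge(k'+\epsilon)\ell$. Choose a constant $\gamma_0>0$ with $h_1(\gamma_0)K\le\epsilon\ell/2$. Then $J=\{j\mid\gamma_0\le\bar p_j\le1-\gamma_0\}$ has at least $\epsilon\ell/2$ elements, and none of them is fixed at the node.

For a much smaller constant $\gamma$, round those coordinates of $\bar p$ that are at distance less than $\gamma$ from 0 or 1. Then use $V_J^+$ to obtain a vector $p'$ with $Vp'=\bar b$. We have $\|p'-\bar p\|_\infty=O(\gamma)$, with a constant independent of $\gamma$. For small $\gamma$, all coordinates of $p'$ lie in $\{0,1\}\cup[\gamma,1-\gamma]$. Its point lies in $P$, satisfies the fixings of the node, and has loss less than $\Delta$.

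In (1.), $H_1(p')\ge(k+\gamma)\ell$ for small $\gamma$. In (2.), concavity gives $H_U(p')\ge h_U(1)\,\mathbf 1^Tp'$, and $h_U(1)\to2\ln2$. Since
$$2\ln2\cdot\frac{6\ln2}{\pi^2}\,m=\lambda_0m>k,$$
we get $H_U(p')\ge(k+\gamma)\ell$ for $\sigma'$ close to $m$, $U$ large and $\gamma$ small. In both cases Corollary 3.1 places the point of $p'$ in the relaxation. So the node is not pruned. □

## 8 Concluding Remarks

In this model, a constant fraction of the gap is gained by treating the nonbasic variables exactly as integers, and their upper bounds double it. Constraints on the basic variables act at the next order, and monoidal lifting captures only a vanishing part of the strength of the group relaxation.

These statements are asymptotic, for fixed $m$ and uniform data. They concern the strength of cuts and not the cost of separating them. We have not determined the tree exponent for group cuts when $k\ge\lambda_0m$, or the analogue of Theorem 5.1 for $U=1$ and for closures. It would also be useful to find an efficiently separable family of cuts that attains the limits of Theorem 4.1.

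## Appendix 1

Here we prove Theorem 3.1. Write $Z=\{0,\dots,U\}$. Since $H_U(p)\le K\ln(U+1)$, we may assume that $e^{-CK}\le\tau\le1$. The matrix $M$ always has orthonormal rows.

The first lemma shows that a distribution of high entropy produces well spread sums. The second shows that a few more columns enlarge a moderately large set to almost a whole ball.

**Lemma A.1 (Spreading)** *Fix $\eta>0$. Let $M$, $J\subseteq[K]$ and a measure $\nu$ on $Z^J$ be given, with total mass at most 1 and all atoms at most $\tau^k$. With probability at least $1-e^{-K^{4/3}}$, every cube $Q$ of the grid $\tau\mathbb Z^k$ satisfies*
$$\nu_Q:=\nu\{z\mid MV_Jz\in Q\}\le e^{\eta K}\tau^k .$$

**Proof:** Let $r=\lfloor\sqrt K\rfloor$. Suppose that $z^0,\dots,z^r$ have an affine hull of dimension $i$. Choose $i$ independent differences, and $i$ coordinates on which they form a nonsingular integer matrix. Condition on the other columns. The vectors $Mv_j$ have bounded density, and the determinant is at least 1 in absolute value. So all the $MV_Jz^l$ fall in one cube with probability at most $(C\tau^k)^i$.

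An affine space of dimension at most $r$ contains at most $(U+1)^r$ points of $Z^J$. Sum successively over $z^r,\dots,z^1$. Each point either lies in the affine hull of its predecessors or contributes a factor $C\tau^k$. Therefore
$$\mathbb E\sum_Q\nu_Q^{\,r+1}\le\big((C+(U+1)^r)\,\tau^k\big)^r .$$
By Markov's inequality, the failure probability is at most
$$\tau^{-k}(C+(U+1)^r)^re^{-\eta K(r+1)}\le e^{O(K)-\eta K^{3/2}}.\qquad\square$$

For $G\subseteq[K]$ and a compact set $X\subseteq\mathbb B_R$, call $x\in\mathbb B_R$ *exceptional* if every point $x+\sum_{j\in G}\pm v_j/2$ is at distance more than $\tau$ from $X$.

**Lemma A.2 (Smoothing)** *Fix $\xi,R,C_1>0$. There is an $\eta>0$ such that the following holds with probability at least $1-e^{-C_1K}$. Whenever $|G|\ge\xi K$ and $\mathrm{vol}(X)\ge e^{-\eta K}$, the exceptional points have volume at most $e^{-\eta K}$.*

**Proof:** Let $\mu$ be the law of $\sum_{j\in G}\pm v_j/2+\zeta$, with independent uniform signs and $\zeta$ uniform on $[-\tau/\sqrt m,\tau/\sqrt m]^m$. Its Fourier transform is
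$$\hat\mu(w)=\prod_{j\in G}\cos(\pi w^Tv_j)\prod_{i=1}^m\frac{\sin(2\pi\tau w_i/\sqrt m)}{2\pi\tau w_i/\sqrt m}.$$
Fix $w_0>0$ with $2\pi w_0\max\{2R,\sqrt m\}\le1$. For $w_0\le|w|\le e^K/\tau$, Lemma 3.1 bounds the first product by $\cos(\pi\epsilon_0)^{\xi K/2}$ in absolute value. For larger $|w|$, the second product is $O(e^{-K})$. So $|\hat\mu(w)|\le e^{-2\eta K}$ for all $|w|\ge w_0$, for some $\eta>0$.

The function $\Phi=1_X*\mu$ vanishes at the exceptional points. Split it as $\Phi_0+\Phi_1$, according to whether $|w|\le w_0$ or not. By Plancherel's theorem, $\|\Phi_1\|_2^2\le e^{-4\eta K}\mathrm{vol}(X)$.

We have $\hat\mu\ge0$ on $\mathbb B_{w_0}$ and $\hat\mu\ge1/2$ on $\mathbb B_{1/K}$. So for $x\in\mathbb B_R$,
$$\Phi_0(x)=\int_{\mathbb B_{w_0}}\hat\mu(w)\int_X\cos\big(2\pi w^T(x-x')\big)\,dx'\,dw\ \ge\ \frac{\mathrm{vol}(X)}{CK^m}.$$
Hence the exceptional points have volume at most $C^2K^{2m}e^{-4\eta K}/\mathrm{vol}(X)\le e^{-\eta K}$. □

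**Proposition A.1 (Approximate Rounding)** *In the setting of Theorem 3.1, the following holds with probability at least $1-e^{-C_1K}$. For all $p$ and $M$ as there, all $\alpha\in\mathbb R^K$ and all $y$ with $|y-Vp|\le1$, there is a $z\in Z^K$ with*
$$\alpha^T(z-p)\le\gamma\|\alpha\|_1,\qquad|M(Vz-y)|\le\tau .$$

**Proof:** A *datum* is a tuple $(p,\alpha,M,y)$ in which:

- $p\in K^{-1}\mathbb Z^K\cap[\gamma/2,U-\gamma/2]^K$ and $H_U(p)\ge k\ln(1/\tau)+\frac34\gamma K$;
- $\alpha\in K^{-2}\mathbb Z^K$ and $\|\alpha\|_1\le1$;
- $M$ belongs to a fixed $\tau$-net, and $y\in\tau\mathbb Z^m\cap\mathbb B_{K^2}$.

There are $e^{O(K\ln K)}$ data. We show that, with the required probability, every datum with $|y-Vp|\le3m$ admits a $z\in Z^K$ with
$$\alpha^T(z-p)\le\gamma/2,\qquad|Vz-y|\le C_2,\qquad|M(Vz-y)|\le C_2\tau, \tag{5}$$
where $C_2$ depends only on $m$.

This suffices. Normalize $\|\alpha\|_1=1$ and round a general tuple to a datum. The first quantity in (5) changes by $O(1/K)$, and the third changes by $O(\tau)$ because of the second bound. The entropy changes by $o(K)$. So it remains only to run the argument with $\tau/C$ in place of $\tau$.

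Divide $[K]$ into $L=\lceil4U/\gamma\rceil$ nearly equal blocks. Take $\epsilon_0$ from Lemma 3.1 for sets of size at least $K/(2L)$, and put
$$\xi=\min\Big\{\frac1{5L},\ \frac{\gamma\epsilon_0}{6U\sqrt m}\Big\},\qquad R=4m^{3/2}.$$
Take $\eta$ from Lemma A.2 for these values.

Fix a datum. Choose a block on which $\alpha$ has $\ell_1$-norm at most $1/L$, and let $J$ be its complement. Split the block into $G_1,G_2,G_3$ with $|G_1|=|G_2|=\lceil\xi K\rceil$, so that $|G_3|\ge K/(2L)$. Whatever values $z$ takes on the block, they contribute at most $\gamma/4$ to $\alpha^T(z-p)$. Also $H_U(p_J)\ge k\ln(1/\tau)+\gamma K/3$.

Take the product of the maximum entropy distributions with means $p_j$, $j\in J$. Delete its atoms larger than $\tau^k$, and call the result $\nu$. The logarithm of the probability of a sample has variance $O(K)$, so the deleted mass is $o(1)$.

Claim 1: There are $\mathcal Y\subseteq Z^J$ and $w\in\mathbb R^m$, depending only on the datum and $V_J$, such that $\nu(\mathcal Y)\ge K^{-m}$ and every $z\in\mathcal Y$ satisfies
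$$\alpha_J^T(z-p_J)\le\gamma/4,\qquad|V_J(z-p_J)|\le K^{2/3},\qquad V_Jz\in w+[0,1)^m .$$
Under the product distribution, $\alpha_J^T(z-p_J)$ has mean zero and is at least $-U$. So the first condition has probability at least $\gamma/(4U+\gamma)$. The second has probability $1-o(1)$ by Chebyshev's inequality. Now choose the heaviest of $O(K^{2m/3})$ unit cubes.

Claim 2: If $|y-Vp|\le3m$, then there is a $z^3\in Z^{G_3}$ with
$$\Big|\,y-w-\tfrac12\sum_{j\in G_1}v_j-V_{G_3}z^3\Big|\le m^{3/2}. \tag{6}$$
With $p_{G_3}$ in place of $z^3$, the vector in (6) has norm at most $3U\sqrt m\,\xi K$. Adding its image under $V_{G_3}^+$ changes each coordinate of $p_{G_3}$ by at most $\gamma/2$. So the vector in (6) vanishes at some point of $[0,U]^{G_3}$. A vertex of the set of such points has at most $m$ fractional coordinates. Round them.

Condition (6) does not involve the columns in $G_2$. Whenever it has a solution, fix the lexicographically first one, and put
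$$x(z)=y-V_Jz-\tfrac12\sum_{j\in G_1}v_j-V_{G_3}z^3,$$
$$X=\{x\in\mathbb B_R\mid\ |M(x-x(z))|\le\sqrt k\,\tau\text{ for some }z\in\mathcal Y\}.$$
For $z\in\mathcal Y$ we have $|x(z)|\le2m^{3/2}$.

Claim 3: If the conclusion of Lemma A.1 holds for $\nu$ with $\eta/2$, then $\mathrm{vol}(X)\ge e^{-\eta K}$. The points $MV_Jz$ with $z\in\mathcal Y$ meet at least $K^{-m}e^{-\eta K/2}\tau^{-k}$ grid cubes. So the $\sqrt k\,\tau$-neighbourhood of the points $Mx(z)$ has volume at least $K^{-m}e^{-\eta K/2}$ in $\mathbb R^k$. Over each point of this neighbourhood, $X$ contains a translate of the unit ball of $\ker M$.

By Lemma A.2, the set of exceptional points for $G_1$ and $X$ then has volume at most $e^{-\eta K}$. This set does not depend on the columns in $G_2$. So the probability that it has such a small volume and yet contains all $v_j$ with $j\in G_2$ is at most $(Ce^{-\eta K})^{\xi K}=e^{-\Omega(K^2)}$.

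This bound and that of Lemma A.1 both survive a union bound over all data. Lemmas 3.1 and A.2 are each used only once, for all data together. We may therefore assume that some $v_{j_0}$ with $j_0\in G_2$ is not exceptional. There are then $z^1\in\{0,1\}^{G_1}$, $z^J\in\mathcal Y$ and $x\in\mathbb B_R$ with
$$\big|v_{j_0}+V_{G_1}(z^1-\tfrac12\mathbf 1)-x\big|\le\tau,\qquad|M(x-x(z^J))|\le\sqrt k\,\tau .$$
Let $z$ consist of $z^J$, $z^1$, $z^3$ and the unit vector of $j_0$ on $G_2$. Then $Vz-y$ is within $\tau$ of $x-x(z^J)$, and (5) follows. □

**Proof of Theorem 3.1:** Choose $0<\gamma'\le\gamma/2$ such that $h_U$ varies by at most $\gamma/4$ on intervals of length $\gamma'$. Assume the conclusion of Proposition A.1 with parameters $\gamma'$ and $\tau/2$. By the separation theorem, it suffices to find, for each $\alpha$, a $z\in Z^K$ with $|MV(z-p)|\le\tau$ and $\alpha^T(z-p)\le0$.

Write $\alpha=\alpha'+V^TM^T\lambda$ with $\|\alpha'\|_1$ as small as possible. By LP duality there is a vector $w$ with
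$$\|w\|_\infty\le1,\qquad MVw=0,\qquad\alpha'^Tw=\|\alpha'\|_1 .$$
Put $p'=p-\gamma'w$. Then $p'\in[\gamma',U-\gamma']^K$ and $H_U(p')\ge k\ln(2/\tau)+\gamma'K$ for large $K$. Let $\zeta=\tau\lambda/(2|\lambda|)$, or $\zeta=0$ if $\lambda=0$.

Apply Proposition A.1 to $p'$, $\alpha'$ and $y=Vp'-M^T\zeta$. Since $MVp'=MVp$, we obtain $z\in Z^K$ with
$$\alpha'^T(z-p)=\alpha'^T(z-p')-\gamma'\|\alpha'\|_1\le0,\qquad|MV(z-p)+\zeta|\le\tau/2 .$$
The second inequality gives $|MV(z-p)|\le\tau$ and $\lambda^TMV(z-p)\le0$. Hence $\alpha^T(z-p)\le0$. □
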